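# Kernel Spectral Clustering of Tilted Gaussian Data in Infinite Dimension: Continuum Limit and Sample-Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral clustering with the kernel $\exp(-\beta\|x-y\|^2)$, $\beta\to\infty$, for $n$ independent points of an infinite-dimensional Hilbert space with law $e^V N(0,\Sigma)$, where $V$ has a bounded continuous gradient. Giulini proposed to replace the leading eigenvectors of the normalized kernel matrix by a power of that matrix, rescaled to have unit diagonal. We prove that powers of order $\beta$ converge, at typical pairs of sample points, to the normalized heat kernel of a Langevin diffusion. This holds once $\log n$ exceeds an absolute constant times $\Delta=\log\det(I+2\beta\Sigma)$, and this order is optimal. The leading eigenvectors of the same matrix, whose diagonal we keep, need a superpolynomially larger sample: their sharp threshold is $\log n\sim2\beta\|\Sigma\|\Delta$. With a suitable floor on the degrees, the powers converge above an explicit smaller threshold, and the scale and the power can be chosen from the data. For Brownian curves this covers sample sizes at which almost every point is isolated.

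## 1 Introduction

Spectral clustering divides a data set into groups by means of a matrix of pairwise affinities. Ng, Jordan and Weiss [15] normalize the Gaussian affinity matrix by its row sums, represent each point by its coordinates in the leading eigenvectors, and rescale these representations to unit length.

Giulini [10] formulated this method in a Hilbert space, with functional data among the intended applications, and replaced the eigenvectors by a high power of the matrix. Her implementation also bounds the row sums from below by a small constant, which we call the *floor*, and chooses the scale and the power from the data. Her error bounds compare sample and population at a fixed scale. They leave open what the algorithm computes as the bandwidth shrinks, and whether powers have any statistical advantage over eigenvectors.

Consistency for a fixed kernel is proved in [13], and empirical spectra on general metric measure spaces are studied in [6]. In finite dimension, the small-bandwidth limit is a diffusion whose invariant density is the square of the data density [3, 14]. Convergence of eigenvectors, heat kernels and matrix powers on bounded domains or compact manifolds is established in [9, 7, 2], under conditions that deteriorate with the dimension. The closest work in infinite dimension is that of Zhong, Korolev and Thorpe [18], on large data limits of Laplace learning for Gaussian data. We know of no earlier sharp sample-size threshold for the continuum limit in that setting.

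We consider a Gaussian measure $N(0,\Sigma)$ of infinite rank, tilted by a density $e^V$ with $\nabla V$ bounded and continuous. The clusters are then the wells of a potential. With $\Delta=\log\det(I+2\beta\Sigma)$, and for a number of iterations of order $\beta$, we prove the following.

- The ideal iterated kernel converges to the normalized heat kernel of a Langevin diffusion (Theorem 1).
- Without a floor, the empirical kernel has the same limit if $\log n\ge C_0\Delta$. This order is necessary (Theorem 2).
- Without a floor, the leading eigenvalues and eigenvectors have the sharp threshold $\log n\sim2\beta\|\Sigma\|\Delta$. Between the two thresholds the powers are consistent, while the eigenvectors send almost all the sample to a single point (Theorem 3).
- A floor repairs the eigenvalues, gives an explicit sufficient sample size for the powers, and makes the automatic parameter choices consistent (Theorem 4 and Corollary 5).

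The main difficulty is that the limiting invariant measure is singular with respect to the law of the data. Convergence in the natural $L^2$ space therefore says nothing about a typical sample point. We use pointwise heat kernel estimates and the positivity of the kernel.

Several ingredients are borrowed. The Gram operator formalism comes from [10], and the exact Gaussian computation is classical in finite dimension [14]. The effect of Gaussian outliers on connectivity goes back to [16]. That degree regularization removes spurious eigenvectors is known for sparse random graphs [12, 17].

Section 2 describes the ideal algorithm and its limit, and Section 3 states the results for a sample. Section 4 gives examples. The proofs are collected in Section 5.

## 2 The Ideal Algorithm

Let $\mathcal X$ be an infinite-dimensional separable Hilbert space. Let $\Sigma$ be a trace-class operator with orthonormal eigenbasis $(e_j)$ and eigenvalues $s_1\ge s_2\ge\dots>0$. Throughout the paper the law of the data is a probability measure
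$$
\mathrm P=e^V\gamma,\qquad \gamma=N(0,\Sigma),\qquad V\in C^1(\mathcal X),\qquad \sup_x\|\nabla V(x)\|\le L<\infty .
$$
We put $K(x,y)=\exp(-\beta\|x-y\|^2)$ and $\delta=1/(2\beta)$.

### 2.1 The Algorithm

Define
$$
\mu(x)=\int K(x,y)\,d\mathrm P(y),\qquad Z=\int\mu\,d\mathrm P,\qquad T(x,dy)=\frac{K(x,y)}{\mu(x)}\,\mathrm P(dy).
$$
The Markov operator $T$ is self-adjoint and positive semi-definite on $L^2(\mathrm Q_\beta)$, where $\mathrm Q_\beta=\mu\mathrm P/Z$. Let $1=\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, and let $q_m(x,\cdot)$ be the density of $T^m(x,\cdot)$ with respect to $\mathrm Q_\beta$. The ideal algorithm clusters points according to the kernel
$$
\frac{q_m(x,y)}{\sqrt{q_m(x,x)\,q_m(y,y)}}.\tag{1}
$$
For even $m$ this is the kernel denoted by $K_{m/2}$ in [10].

### 2.2 The Continuum Limit

Let $W$ be a cylindrical Brownian motion on $\mathcal X$, and consider
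$$
dY_t=\bigl(-\Sigma^{-1}Y_t+\nabla V(Y_t)\bigr)dt+dW_t .\tag{2}
$$
We define its transition operators by Girsanov's formula [4]. With $U_t=e^{-t\Sigma^{-1}}x+\int_0^te^{-(t-u)\Sigma^{-1}}dW_u$,
$$
\mathcal P_tf(x)=\mathbb E\Bigl[f(U_t)\exp\Bigl(\int_0^t\langle\nabla V(U_u),dW_u\rangle-\frac12\int_0^t\|\nabla V(U_u)\|^2du\Bigr)\Bigr].
$$
Let $\mathrm Q$ be the probability measure proportional to $e^{2V}N(0,\Sigma/2)$. It has full support and, by the Feldman–Hájek theorem, is singular with respect to $\mathrm P$.

**Theorem 1.** *The measure $\mathcal P_t(x,\cdot)$ has a density $\rho_t(x,\cdot)$ with respect to $\mathrm Q$, symmetric and continuous on $\mathcal X^2$. For all $x,y$ and $t>0$,*
$$
\rho_t(x,y)=\sum_{l\ge1}e^{-t\Lambda_l}f_l(x)f_l(y),
$$
*where $0=\Lambda_1<\Lambda_2\le\dots\to\infty$ and $(f_l)$ is an orthonormal basis of $L^2(\mathrm Q)$ made of continuous functions, with $f_1=1$. If $\beta\to\infty$ and $m\delta\to t\in(0,\infty)$, then*
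$$
q_m\to\rho_t\ \text{ uniformly on compact sets},\qquad (1-\lambda_l)/\delta\to\Lambda_l\ \text{ for every } l .
$$

The proof is in Section 5.1. Thus (1) converges to
$$
\kappa_t(x,y)=\frac{\rho_t(x,y)}{\sqrt{\rho_t(x,x)\rho_t(y,y)}},
$$
the cosine of the angle between the softly truncated embeddings $(e^{-t\Lambda_l/2}f_l(x))_l$ and $(e^{-t\Lambda_l/2}f_l(y))_l$.

### 2.3 The Role of the Scale Parameter

Put $b_j=s_j/\delta$ and $a_j=b_j/(1+b_j)$. The thresholds involve three functions of $\beta$:
$$
\Delta=\sum_j\log(1+b_j),\qquad \Psi=\frac\Delta2+\frac12\sum_ja_j,\qquad \Phi=\frac\Delta2+\frac12\sum_j\frac{a_j}{1+a_j}.
$$
We shall see that $-\log\mu$ is typically close to $\Psi$ under $\mathrm P$, and to $\Phi$ under $\mathrm Q_\beta$. Since $\sum a_j\le\Delta$, we have $\Delta/2\le\Phi\le\Psi\le\Delta$. Since $\Sigma$ has infinite rank and finite trace,
$$
\Delta/\log\beta\to\infty,\qquad \Delta/\beta\to0\qquad(\beta\to\infty).
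$$
In particular, every fixed power of $\beta$ is $e^{o(\Delta)}$.

## 3 The Empirical Algorithm

Let $X_1,X_2,\dots$ be independent with law $\mathrm P$. Limits are taken as $n\to\infty$, with $\beta=\beta_n\to\infty$ deterministic except in Corollary 5. Random quantities converge in probability, and *with high probability* means with probability tending to one.

### 3.1 Implementation of the Algorithm

Given a floor $\sigma\ge0$, the algorithm has three steps.

1. Compute $\widehat\mu(X_i)=\frac1n\sum_{j=1}^nK(X_i,X_j)$ and $D_i=\widehat\mu(X_i)\vee\sigma$.
2. Form the matrix $M_{ij}=K(X_i,X_j)/(n\sqrt{D_iD_j})$.
3. Return $H^{(m)}_{ij}=(M^m)_{ij}/\sqrt{(M^m)_{ii}(M^m)_{jj}}$.

Clusters are then obtained by thresholding $H^{(m)}$. As in [10], and unlike in [15], the diagonal of the affinity matrix is kept.

We say that *the powers are consistent* if, for all $0<t_0<t_1$,
$$
\max_{t_0\le m\delta\le t_1}\bigl|H^{(m)}_{12}-\kappa_{m\delta}(X_1,X_2)\bigr|\to0 .
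$$
By exchangeability, the error then tends to zero for all but $o(n^2)$ pairs.

Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_l$. The embedding of Ng, Jordan and Weiss in dimension $p$ is described by the cosine $N^{(p)}_{ij}$ of the angle between $(v_l(i))_{l\le p}$ and $(v_l(j))_{l\le p}$.

Let $\phi:\mathcal X\to\mathcal H$ be the feature map of $K$ into its reproducing kernel Hilbert space. Following [10], introduce the Gram operators
$$
\mathcal G_\sigma=\int\frac{\phi\otimes\phi}{\mu\vee\sigma}\,d\mathrm P,\qquad 
\widehat{\mathcal G}_\sigma=\frac1n\sum_{i=1}^n\frac{\phi(X_i)\otimes\phi(X_i)}{D_i}.
$$
The operators $\mathcal G_0$ and $\widehat{\mathcal G}_\sigma$ have the same nonzero eigenvalues as $T$ and $M$, respectively. All these operators have norm at most one, and
$$
\langle\phi(x),\mathcal G_0^{m-1}\phi(y)\rangle=\frac{\mu(x)\mu(y)}Zq_m(x,y),\qquad 
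(M^m)_{ij}=\frac{\langle\phi(X_i),\widehat{\mathcal G}_\sigma^{m-1}\phi(X_j)\rangle}{n\sqrt{D_iD_j}}.\tag{3}
$$

### 3.2 Convergence Results

Fix $\varepsilon\in(0,1/2]$. We begin with the powers.

**Theorem 2.** *There is an absolute constant $C_0$ with the following properties.*

*(i) If $\sigma=0$ and $\log n\ge C_0\Delta$, the powers are consistent.*

*(ii) If $\sigma=0$ and $\log n\le(1-\varepsilon)\Psi$, then $\max_{m\delta\le t_1}H^{(m)}_{12}\to0$ for every $t_1$. The same holds for every choice of floor if $\log n\le\Delta/5$.*

For the eigenvectors, $\log n$ must be larger by a factor of order $\beta$.

**Theorem 3.** *Let $\sigma=0$.*

*(i) If $\log n\ge(1+\varepsilon)\,2\beta s_1\Delta$, then $\beta\|\widehat{\mathcal G}_0-\mathcal G_0\|\to0$ and $(1-\widehat\lambda_l)/\delta\to\Lambda_l$ for every $l$. If $\Lambda_p<\Lambda_{p+1}$, then $N^{(p)}_{12}$ converges to the cosine of the angle between $(f_l(X_1))_{l\le p}$ and $(f_l(X_2))_{l\le p}$.*

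*(ii) If $\log n\le(1-\varepsilon)\,2\beta s_1\Delta$, then $\beta\|\widehat{\mathcal G}_0-\mathcal G_0\|\to\infty$ and $(1-\widehat\lambda_l)/\delta\to0$ for every $l$. If also $\log n\ge C_0\Delta$, then $N^{(p)}_{12}\to1$ for every fixed $p$.*

The bounds of [10, Propositions 8 and 9] contain the term $m\|\widehat{\mathcal G}_0-\mathcal G_0\|$. Between the two thresholds this term diverges, although the powers are consistent.

We now turn to the floor.

**Theorem 4.** *Let $\sigma=n^{-\alpha}$, with $\alpha\in(0,1)$ fixed.*

*(i) If $\alpha\log n\ge(1+\varepsilon)\Phi$, then $(1-\widehat\lambda_l)/\delta\to\Lambda_l$ for every $l$, and the powers are consistent.*

*(ii) If $\alpha\log n\le(1-\varepsilon)\Phi$, then $\widehat\lambda_1\to0$.*

Since $\alpha$ can be close to one, $\log n\ge(1+\varepsilon)\Phi$ suffices for a suitable floor. This can hold together with $\log n\le(1-\varepsilon)\Psi$. In that case the total affinity of a typical point to all the other points tends to zero, and the algorithm nevertheless represents that point correctly.

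The next result uses the parameter rules of [10, Sections 2.3 and 3.2]. It requires no knowledge of $\Sigma$ or $V$.

**Corollary 5.** *Fix $0<\alpha'<\alpha<1$, an integer $p\ge2$ and $\zeta\in(0,1)$. Let $\beta$ be the largest power of two such that*
$$
\widehat F(\beta):=\frac1{n(n-1)}\sum_{i\ne j}e^{-2\beta\|X_i-X_j\|^2}\ge n^{-\alpha'} .
$$
*Let $\sigma=n^{-\alpha}$, and let $m$ be the least integer with $(\widehat\lambda_p/\widehat\lambda_1)^m\le\zeta$. Then $H^{(m)}_{12}\to\kappa_t(X_1,X_2)$, where $t=\log(1/\zeta)/\Lambda_p$.*

These results are proved in Sections 5.2–5.5.

**Remark 6.** We do not determine the best constant in Theorem 2. Theorem 4(ii) shows that $\Phi$ is the exact threshold for the eigenvalues, but makes no assertion about $H^{(m)}$. The conjecture in [10] on compact supports and exponentially many iterations concerns a different regime, which we do not treat.

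## 4 Examples

### 4.1 A First Example

Let $\gamma$ be Wiener measure on $L^2[0,1]$, and let $V(x)=\int_0^1G(x(u))\,du+\text{const}$, with $G'$ bounded and continuous. Then (2) is the stochastic reaction–diffusion equation
$$
\partial_tY=\partial_u^2Y+G'(Y)+\dot W,\qquad Y(t,0)=\partial_uY(t,1)=0 .
$$
Here $s_j=\pi^{-2}(j-1/2)^{-2}$ and $\Delta=\log\cosh\sqrt{2\beta}$. Using $\sum a_j=\beta\,d\Delta/d\beta$ and $a_j/(1+a_j)=b_j/(1+2b_j)$, we find
$$
\Phi\sim\frac{4+\sqrt2}8\sqrt{2\beta},\qquad \Psi\sim\frac34\sqrt{2\beta},\qquad 2\beta s_1\Delta\sim\frac4{\pi^2}(2\beta)^{3/2}.
$$
Without a floor, the powers therefore allow a bandwidth $\beta^{-1/2}$ of order $(\log n)^{-1}$, while the eigenvectors require at least order $(\log n)^{-1/3}$. At $\log n\sim0.72\sqrt{2\beta}$, the powers fail without a floor and are consistent with the floor $n^{-0.97}$.

### 4.2 Gaussian Mixtures

A finite mixture of measures $N(\Sigma\theta_k,\Sigma)$, $\theta_k\in\mathcal X$, satisfies our assumptions with $L=\max\|\theta_k\|$. If $s_j$ decreases geometrically, then $\Delta\asymp\log^2\beta$. The powers allow $\beta=\exp(c\sqrt{\log n})$ for small $c>0$. Without a floor, the eigenvectors require $\beta=O(\log n/(\log\log n)^2)$.

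## 5 Proofs

We start with estimates used throughout. Constants $C,c>0$ may depend on $\Sigma,V,\varepsilon,\alpha,t_0,t_1$, and inequalities are asserted for large $\beta$ and $n$. Standard facts on Gaussian measures can be found in [1].

Let $A=\Sigma(\Sigma+\delta)^{-1}$, whose eigenvalues are the $a_j$. Write $z_j=\langle x,e_j\rangle/\sqrt{s_j}$, and define
$$
S(x)=\frac12\sum_ja_jz_j^2,\quad |x|_A=\|A^{1/2}x\|,\quad \Gamma_k(x)=\sum_ja_j^{2k}z_j^2,\quad \Delta_k=\log\det\Bigl(I+\frac\Sigma{k\delta}\Bigr).
$$
The inequality $a_j^{-k}\ge1+k/b_j$ gives, for $k\ge1$,
$$
\sum_ja_j^{2k}\le-\sum_j\log(1-a_j^{2k})\le\Delta_k,\qquad \Gamma_k(x)\le\frac{|x|_A^2}{k\delta}.\tag{4}
$$

Completing the square gives $K(x,y)\gamma(dy)=e^{-\Delta/2-S(x)}T_0(x,dy)$, where $T_0(x,\cdot)=N(Ax,\delta A)$. The iterates and the invariant law of $T_0$ are
$$
T_0^k(x,\cdot)=N\bigl(A^kx,\ \Sigma(I-A^{2k})(I+A)^{-1}\bigr),\qquad \mathrm Q^0_\beta=N\bigl(0,\Sigma(I+A)^{-1}\bigr).
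$$
All these covariances are at most $\Sigma$. By Fernique's theorem, the norm has uniformly bounded exponential moments under the corresponding centered laws. As $V$ is Lipschitz and $\|Ax\|^2\le2s_1S(x)$, we obtain, uniformly in $x$,
$$
\log\mu(x)=-\frac\Delta2-S(x)+V(Ax)+O(1)=-\frac\Delta2-S(x)+O\bigl(1+\sqrt{S(x)}\bigr).\tag{5}
$$
In particular $\int\mu^{-1}d\mathrm P<\infty$, so $\mathcal G_0$ and $T$ are trace class. It also follows that
$$
Z\asymp\prod_j(1+2b_j)^{-1/2}\in[e^{-\Delta},e^{-\Delta/2}],\qquad \Bigl|\log\frac{d\mathrm Q_\beta}{d\mathrm Q_\beta^0}(x)\Bigr|\le C(1+\|x\|).\tag{6}
$$
We have $\mathrm Q_\beta\propto e^V(T_0e^V)\,\mathrm Q_\beta^0$, and $A\to I$ strongly. Representing $\mathrm Q_\beta^0$ as the image of $\gamma$ under $(I+A)^{-1/2}$, dominated convergence shows that $\mathrm Q_\beta\to\mathrm Q$ weakly.

Under $\gamma$, the variable $S$ has mean $\frac12\sum a_j$ and variance at most $\Delta$. Since $\mathrm P$ is fixed and absolutely continuous with respect to $\gamma$,
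$$
S(X_1)\le\Delta\ \text{ with high probability},\qquad \bigl(\log\mu(X_1)+\Psi\bigr)/\Delta\to0 .\tag{7}
$$

Finally, put $w=\mu/(\mu\vee\sigma)$. For $u\in\mathcal H$, viewed as a function,
$$
\mathcal G_\sigma u=\mu\,T(wu/\mu),\qquad \langle u,\mathcal G_\sigma u\rangle=\int(u/\mu)^2\,w\mu\,d\mathrm P.\tag{8}
$$
We write $\|\cdot\|_r$ for the norm of $L^r(\mathrm Q_\beta)$.

**Lemma 7.** *(a) If $k\ge1$ and $k\delta\le t_1$, then $\|q_k(x,\cdot)\|_4\le C\exp(\Delta_k/2+14\,\Gamma_k(x))$.*

*(b) If $t_0\le k\delta\le t_1$ and $|x|_A,|x'|_A\le R$, then*
$$
\|q_k(x,\cdot)-q_k(x',\cdot)\|_2\le C_R\,(|x-x'|_A+\delta)^{1/6}.
$$

*(c) If $120s_1\le k\delta\le t_1$, then $\int q_{2k}(x,x)^2\,d\mathrm Q_\beta(x)\le C$.*

*Proof.* Let $(Y_r)$ be the chain $T_0$ started at $x$. Then
$$
T^kf(x)=\mathbb E[R_kf(Y_k)],\qquad R_k=\prod_{r=0}^{k-1}\frac{e^{V(Y_{r+1})}}{T_0e^V(Y_r)} .
$$
Each step has covariance at most $\delta I$. Gaussian concentration for the numerators and Jensen's inequality for the denominators give
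$$
\mathbb ER_k^\theta\le\exp(\theta^2L^2k\delta/2),\qquad\theta\ge1.\tag{9}
$$

(a) The density $g$ of $N(r\xi,1-r^2)$ with respect to $N(0,1)$ satisfies
$$
\int g^\theta dN(0,1)=\frac{(1-r^2)^{-(\theta-1)/2}}{\sqrt{1+(\theta-1)r^2}}\exp\Bigl(\frac{\theta(\theta-1)r^2\xi^2}{2+2(\theta-1)r^2}\Bigr).
$$
Apply this in each coordinate, with $r=a_j^k$, $\xi^2=(1+a_j)z_j^2$ and $\theta=14$. By (4), the density $q^0$ of $T_0^k(x,\cdot)$ with respect to $\mathrm Q^0_\beta$ has $L^{14}(\mathrm Q_\beta^0)$ norm at most $B=\exp(\Delta_k/2+14\Gamma_k(x))$.

Let $\omega=d\mathrm Q_\beta^0/d\mathrm Q_\beta$. By Cauchy–Schwarz and (6), $\|q^0\omega\|_7\le CB$. For $f\ge0$, two applications of Hölder's inequality give
$$
T^kf(x)\le(\mathbb ER_k^8)^{1/8}\Bigl(\int f^{8/7}q^0\omega\,d\mathrm Q_\beta\Bigr)^{7/8}\le CB\,\|f\|_{4/3}.
$$
Duality proves (a).

(b) Let $r=|x-x'|_A$ and $1\le j\le k$. By (9), the $L^1$ distance between $T^j(x,\cdot)$ and $T_0^j(x,\cdot)$ is at most $C\sqrt{j\delta}$. By Pinsker's inequality and $a_i^{2j}/(1-a_i^{2j})\le a_ib_i/j$, the $L^1$ distance between $T_0^j(x,\cdot)$ and $T_0^j(x',\cdot)$ is at most $r\sqrt{2/(j\delta)}$.

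Further steps of $T$ decrease $L^1$ distances. Taking $j=\lceil r/\delta\rceil$ yields
$$
\|q_k(x,\cdot)-q_k(x',\cdot)\|_1\le C\sqrt{r+\delta},
$$
a bound that is trivial if $r=0$ or $j>k$. Conclude with (a), (4) and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$.

(c) By (a) and (4), $q_{2k}(x,x)^2\le C\exp(56\|x\|^2/(120s_1))$. Since $56/120<1/2$, the claim follows from (6). ∎

**Lemma 8.** *With high probability, $\widehat\mu(X_i)\ge\mu(X_i)/(C\log n)$ for all $i$. If $n\sigma\ge\log n$, put $\eta_n=C\sqrt{\log n/(n\sigma)}$. Then, with high probability,*
$$
\max_i\Bigl|\frac{D_i}{\mu(X_i)\vee\sigma}-1\Bigr|\le\eta_n,\qquad \|\widehat{\mathcal G}_\sigma-\mathcal G_\sigma\|\le\eta_n .
$$
*The last bound also holds when each $D_i$ in $\widehat{\mathcal G}_\sigma$ is replaced by $\mu(X_i)\vee\sigma$.*

*Proof.* Bernstein's inequality conditional on $X_i$, and a union bound, give
$$
|\widehat\mu(X_i)-\mu(X_i)|\le C\Bigl(\sqrt{\mu(X_i)\log n/n}+\log n/n\Bigr)\quad\text{for all } i .
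$$
Together with $\widehat\mu(X_i)\ge1/n$, this proves both assertions on the degrees.

We use the following inequality from [11]. Let $\xi_i$ be independent centered symmetric matrices with $\|\xi_i\|\le u$, $\|\sum\mathbb E\xi_i^2\|\le v$ and $\operatorname{Tr}\sum\mathbb E\xi_i^2\le dv$. Then
$$
\mathbb P\Bigl(\Bigl\|\sum\xi_i\Bigr\|>\sqrt{2v\tau}+u\tau/3\Bigr)\le\frac{2d\tau}{e^\tau-\tau-1}.
$$
It extends to operators by taking increasing finite-dimensional compressions. For the centered versions of $\phi(X_i)\otimes\phi(X_i)/(n(\mu(X_i)\vee\sigma))$, take $u=v=1/(n\sigma)$, $d=n$ and $\tau=2\log n$. This proves the final assertion. Since $\|\widehat{\mathcal G}_\sigma\|\le1$, passing to the empirical degrees changes the operator by at most their maximal relative error. ∎

### 5.1 Proof of Theorem 1

**Convergence of the laws.** Realize the Gaussian chain as
$$
Y_{r+1}=AY_r+A^{1/2}(W_{(r+1)\delta}-W_{r\delta}),\qquad Y_0=x .
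$$
If $r\delta\to u$, then $Y_r\to U_u$ in mean square. Indeed, each coordinate converges by the Itô isometry, and its second moment is at most the summable quantity $\langle x,e_j\rangle^2+s_j$.

Let $(\mathcal F_u)$ be the filtration of $W$. The Clark–Ocone formula on each step gives
$$
R_m=\exp\Bigl(\int_0^{m\delta}\langle g_u,dW_u\rangle-\frac12\int_0^{m\delta}\|g_u\|^2du\Bigr),
$$
where
$$
g_u=A^{1/2}\,\frac{\mathbb E[(e^V\nabla V)(Y_{r+1})\mid\mathcal F_u]}{\mathbb E[e^{V(Y_{r+1})}\mid\mathcal F_u]},\qquad r=\lfloor u/\delta\rfloor .
$$
The variables inside the conditional expectations converge in $L^1$ to the $\mathcal F_u$-measurable variables $(e^V\nabla V)(U_u)$ and $e^{V(U_u)}$. Hence $g_u\to\nabla V(U_u)$ in probability. As $\|g_u\|\le L$, the Itô isometry and (9) show that $T^mf(x)\to\mathcal P_tf(x)$ for bounded continuous $f$.

**Convergence of the densities.** Write $q_m(x,y)=\langle q_k(x,\cdot),q_{m-k}(y,\cdot)\rangle$ with $k=\lfloor m/2\rfloor$. By Lemma 7, the functions $q_m$ are uniformly bounded and asymptotically equicontinuous on bounded sets. Every subsequence therefore has a further subsequence converging uniformly on compact sets to a continuous symmetric function $\rho$.

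The weak convergence of $\mathrm Q_\beta$ and the $L^4$ bound give $\mathcal P_tf(x)=\int\rho(x,y)f(y)\,d\mathrm Q(y)$. Since $\mathrm Q$ has full support, this determines $\rho=\rho_t$, and the whole sequence converges. The same bound lets us pass to the limit in the Chapman–Kolmogorov equation, and $q_{2k}(x,x)\ge1$. Thus
$$
\rho_{t+u}(x,y)=\int\rho_t(x,z)\rho_u(z,y)\,d\mathrm Q(z),\qquad\rho_t(x,x)\ge1 .\tag{10}
$$

**The spectrum.** It follows that $(\mathcal P_t)$ is a symmetric Markov semigroup on $L^2(\mathrm Q)$. It is strongly continuous, because $\mathcal P_tf\to f$ pointwise as $t\to0$ for bounded continuous $f$. If $k\delta\to t>120s_1$, Lemma 7(c) gives
$$
\sum_l\lambda_l^{2k}=\int q_{2k}(x,x)\,d\mathrm Q_\beta\longrightarrow\int\rho_{2t}(x,x)\,d\mathrm Q=\|\mathcal P_t\|_{\rm HS}^2<\infty .\tag{11}
$$
Hence the semigroup has an orthonormal eigenbasis $(f_l)$ with eigenvalues $e^{-t\Lambda_l}$, where $\Lambda_l\to\infty$.

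By (10), the map $x\mapsto\rho_t(x,\cdot)\in L^2(\mathrm Q)$ is continuous. So $f_l=e^{t\Lambda_l}\mathcal P_tf_l$ has a continuous version, and Parseval's identity gives the expansion of $\rho_t$. If $\Lambda_l=0$, then $\iint\rho_t(x,y)(f_l(x)-f_l(y))^2d\mathrm Q\,d\mathrm Q=0$. Since $\rho_t>0$ near the diagonal, $f_l$ is locally constant, hence constant. This proves $\Lambda_2>0$.

We finally use the continuity theorem [8, XIII.1]: if the Laplace transforms of positive measures on $[0,\infty)$ converge, for all large arguments, to the finite Laplace transform of a measure, then their distribution functions converge at the continuity points of the limit. By (11) and monotonicity in the argument, it applies to the counting measures of the numbers $-\delta^{-1}\log\lambda_l$. These numbers therefore converge to $\Lambda_l$. ∎

### 5.2 Proof of Theorem 2

(i) Introduce the auxiliary floor $\sigma=n^{-1/2}$, and put
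$$
J(x)=\int K(x,y)^4\mu(y)^{-3}\,d\mathrm P(y).
$$
If $u=\mathcal G_0^r\phi(x)$, then $u/\mu=T^r(K(x,\cdot)/\mu)$ by (8). Since $T$ contracts $L^4(\mu\mathrm P)$ and $0\le\mathcal G_0-\mathcal G_\sigma\le I$, Cauchy–Schwarz gives
$$
\|(\mathcal G_0-\mathcal G_\sigma)u\|^2\le\int_{\{\mu<\sigma\}}(u/\mu)^2\mu\,d\mathrm P\le(\sigma J(x))^{1/2}.
$$
Telescoping, we get
$$
\|(\mathcal G_0^k-\mathcal G_\sigma^k)\phi(x)\|\le k\,(\sigma J(x))^{1/4}.\tag{12}
$$
This argument applies equally to the empirical measure. So (12) holds for the empirical operators, with $\widehat J(x)=\frac1n\sum_iK(x,X_i)^4\widehat\mu(X_i)^{-3}$ in place of $J(x)$.

Let $x,y\in\{X_1,X_2\}$. With high probability, (7) gives $\Gamma_1(x)\le2\Delta$ and $\mu(x)\ge e^{-2\Delta}$. Then (6) and Lemma 7(a) give
$$
J(x)=\mu(x)^4Z^{-3}\|q_1(x,\cdot)\|_4^4\le e^{120\Delta}.
$$
In $\widehat J(x)$, bound the degrees by Lemma 8, set aside the term $X_i=x$, and apply Markov's inequality conditional on $x$ to the rest. This gives $\widehat J(x)\le(\log n)^5e^{120\Delta}$ with high probability.

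Combining both versions of (12) with $\|\widehat{\mathcal G}_\sigma^k-\mathcal G_\sigma^k\|\le k\eta_n$, we obtain for all $m\le t_1/\delta$
$$
\Bigl|\frac Z{\mu(x)\mu(y)}\langle\phi(x),\widehat{\mathcal G}_0^{m-1}\phi(y)\rangle-q_m(x,y)\Bigr|\le e^{35\Delta}n^{-1/9}.
$$
The right side tends to zero if $C_0=400$.

Let $\widehat Z=\frac1n\sum_i\widehat\mu(X_i)$. The errors $\widehat Z-Z$ and $\widehat\mu(x)-\mu(x)$ are of order $n^{-1/2}$ in probability, so $\widehat Z/Z\to1$ and $\widehat\mu(x)/\mu(x)\to1$. The first eigenvector of the matrix without a floor is $v_1(i)=(\widehat\mu(X_i)/(n\widehat Z))^{1/2}$. Put $\widehat f_l=v_l/v_1$. By (3) and Theorem 1, for $i,j\in\{1,2\}$,
$$
\max_{t_0\le m\delta\le t_1}\Bigl|\sum_l\widehat\lambda_l^m\widehat f_l(i)\widehat f_l(j)-\rho_{m\delta}(X_i,X_j)\Bigr|\to0 .\tag{13}
$$
The sum equals $(M^m)_{ij}/(v_1(i)v_1(j))$, and $\rho_t(x,x)\ge1$. This proves (i).

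(ii) In the first case, (7) and Markov's inequality give $\sum_{j\ne i}K(X_i,X_j)\le e^{-c\Delta}$ with high probability, for $i=1,2$. Hence $(M^m)_{ii}\ge M_{ii}^m\to1$, and $(M^m)_{12}^2\le1-(M^m)_{11}^2\to0$, uniformly in $m\le t_1/\delta$.

In the second case, $\mathbb E\sum_{i\ne j}K(X_i,X_j)\le n^2Z\le Ce^{-\Delta/10}$. With high probability, $(1\vee n\sigma)M$ is then within $Ce^{-\Delta/20}$ of the identity in operator norm, for every $\sigma$. Its powers of order at most $t_1/\delta$ are therefore within $o(1)$ of the identity. ∎

### 5.3 Proof of Theorem 3

Recall that $2\beta s_1=b_1$.

**(i) Above the threshold.** Choose $\eta,c_1>0$ such that $1-\eta-(1+\varepsilon)^{-1}=3c_1$, and let $\theta=1+(1-\eta)/b_1$. Since
$$
1-\theta a_j=\frac{1-(1-\eta)s_j/s_1}{1+b_j},
$$
we have $\int e^{\theta S}d\gamma\le Ce^{\Delta/2}$.

Under the Gaussian probability measure proportional to $e^{\theta S}\gamma$, the variance of $z_j$ is at most $(1+b_j)/\eta$. So $(I-A)x$ and $\delta x$ both have covariance at most $C\Sigma$. Moreover,
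$$
V(x)-\theta V(Ax)\le L\|(I-A)x\|+C\delta(1+\|x\|).
$$
Using (5) and $(\theta-1)\Delta\to0$, we conclude that
$$
\int\mu^{-\theta}\,d\mathrm P\le Ce^\Delta .
$$

Put $N=(\log n)/b_1\ge(1+\varepsilon)\Delta$, and take the auxiliary floor $\sigma=e^{c_1N}/n$. Then
$$
\int_{\{\mu<2\sigma\}}\mu^{-1}d\mathrm P\le C(2\sigma)^{\theta-1}e^\Delta\le Ce^{-2c_1N}.
$$
This bounds the trace, hence the norm, of $\mathcal G_0-\mathcal G_\sigma$. It also gives $n\mathrm P(\mu<2\sigma)\le Ce^{-c_1N}$.

Since $\log n=b_1N=e^{o(N)}$, Lemma 8 applies with $\eta_n\le e^{-c_1N/3}$. With high probability all $\mu(X_i)$ are at least $2\sigma$, so the floor is inactive and $\widehat{\mathcal G}_0=\widehat{\mathcal G}_\sigma$. Therefore $\|\widehat{\mathcal G}_0-\mathcal G_0\|\le e^{-c\Delta}=o(\delta)$. Weyl's inequality and Theorem 1 give the convergence of the eigenvalues.

For fixed reals $r_1,r_2$, consider the measure with mass $(r_1\widehat f_l(1)+r_2\widehat f_l(2))^2$ at $-\delta^{-1}\log\widehat\lambda_l$. Its Laplace transform converges by (13). Pass to almost surely convergent subsequences, and apply the continuity theorem at a point of $(\Lambda_p,\Lambda_{p+1})$. After polarization,
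$$
\sum_{l\le p}\widehat f_l(i)\widehat f_l(j)\to\sum_{l\le p}f_l(X_i)f_l(X_j),\qquad i,j\in\{1,2\}.
$$
As $f_1=1$, the cosines converge too.

**(ii) Below the threshold.** Let $\eta=\varepsilon/4$ and $\sigma_*=e^{-\eta\Delta}/n$. We first prove
$$
n\,\mathrm P(\mu\le\sigma_*)\to\infty .\tag{14}
$$
Write $x=\sqrt{s_1}\,ze_1+x'$ with $x'\perp e_1$, and let $\gamma'$ be the law of $x'$ under $\gamma$. We choose a reference law $\nu$ for $x'$ according to two cases.

- *Case A: $\log n\le b_1\Delta/4$.* Take $\nu=\gamma'$. Call $x'$ good if $\|x'\|\le C$.
- *Case B: $\log n>b_1\Delta/4$.* Take $\nu=e^{S-\Delta'/2}\gamma'$, where $\Delta'=\Delta-\log(1+b_1)$. Under $\nu$, the variance of $z_j$ is $1+b_j$. Call $x'$ good if $\|(I-A)x'\|\le C$ and $S(x')\le C\beta$.

For a large enough $C$, the good points have $\nu$-probability at least $1/2$. Let $\varpi$ be the density of $\mathrm P$ with respect to $dz\otimes\nu$. By (5) and $1-a_1=a_1/b_1$,
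$$
\frac{\varpi(x)}{\mu(x)}\ge c\,\frac{d\gamma'}{d\nu}(x')\exp\Bigl(\frac\Delta2+S(x')-\frac{S(x)}{b_1}-L\|(I-A)x\|\Bigr).\tag{15}
$$

Fix a good $x'$. Suppose first that some $z\ge0$ satisfies $\mu(x)\ge\sigma_*$, and let $z_*$ be the largest such $z$. At this point (5) gives $S(x)-C(1+\sqrt{S(x)})\le\log n$. Thus $S(x)/b_1$ is at most $(1/4+o(1))\Delta$ in case A, and $(1-\varepsilon+o(1))\Delta$ in case B. In particular $z_*\le C\sqrt{b_1\Delta}$ and $\|(I-A)x\|\le C$.

The right side of (15) is therefore at least $e^{(1/4-o(1))\Delta}$ in case A, and $e^{(\varepsilon-o(1))\Delta}$ in case B. In both cases $n\varpi\ge e^{(\eta-o(1))\Delta}$ at $z_*$. On the interval $(z_*,z_*+(1+z_*)^{-1}]$ we have $\mu<\sigma_*$, and $\log\varpi$ varies by at most $C$. The integral of $n\varpi$ over this interval is thus at least $e^{\eta\Delta/2}$.

Suppose now that $\mu<\sigma_*$ for all $z\ge0$. This cannot occur in case B, where $-\log\mu(x')\le C\beta=o(\log n)$. In case A, the integral of $n\varpi$ over $0\le z\le1$ is at least $cn$. Integrating over the good $x'$ proves (14).

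The number of indices with $\mu(X_i)\le\sigma_*$ is binomial, with mean tending to infinity. Conditional on such an $X_i$, the probability that $\sum_{j\ne i}K(X_i,X_j)>e^{-\eta\Delta/2}$ is at most $e^{-\eta\Delta/2}$. By Markov's inequality, only a vanishing fraction of these indices have this property.

Hence, for every fixed $l$, with high probability at least $l$ diagonal entries of $M$ exceed $1-e^{-\eta\Delta/2}$. The sum of $l$ diagonal entries is at most $\widehat\lambda_1+\dots+\widehat\lambda_l$, and all eigenvalues are at most one. Therefore
$$
1-\widehat\lambda_l\le l\,e^{-\eta\Delta/2}=o(\delta).
$$
Weyl's inequality now gives $\|\widehat{\mathcal G}_0-\mathcal G_0\|/\delta\ge\Lambda_l-o(1)$ for every $l$, so this ratio diverges.

Finally, suppose that $\log n\ge C_0\Delta$, and let $m=\lceil t/\delta\rceil$. Since $\widehat\lambda_p^m\to1$, (13) gives
$$
\sum_{l\le p}\bigl(\widehat f_l(1)-\widehat f_l(2)\bigr)^2\le\widehat\lambda_p^{-m}\sum_l\widehat\lambda_l^m\bigl(\widehat f_l(1)-\widehat f_l(2)\bigr)^2\to\sum_{l\ge2}e^{-t\Lambda_l}\bigl(f_l(X_1)-f_l(X_2)\bigr)^2 .
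$$
The limit vanishes as $t\to\infty$, so the left side tends to zero. Since $\widehat f_1=1$, it follows that $N^{(p)}_{12}\to1$. ∎

### 5.4 Proof of Theorem 4

For (i), we may assume $t_0\le1$ and $t_1\ge2$. Put $\sigma_0=e^{-(1+\varepsilon)\Phi}\ge\sigma$, and write $\widehat{\mathcal G}=\widehat{\mathcal G}_\sigma$.

Step 1 gives an exponentially small error in operator norm. This does not suffice, because the entries we need can be exponentially smaller than that error. Steps 2–4 show that after $o(\beta)$ iterations a typical point has hardly moved, but has acquired enough overlap with the top eigenvector to dominate the error.

**Step 1: operator estimates.** Under $\mathrm Q_\beta^0$, the variable $S$ is a weighted sum of independent chi-square variables. It satisfies
$$
\mathbb ES=\Phi-\Delta/2,\qquad\log\mathbb Ee^{\theta(S-\mathbb ES)}\le\theta^2\Delta\quad(|\theta|\le1).
$$
By (5), $S\ge\mathbb ES+\varepsilon\Delta/4$ on $B=\{\mu<\sigma_0\}$. Chernoff's bound and (6) give $\mathrm Q_\beta(B)\le e^{-c\Delta}$.

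For $k_0=\lceil120s_1/\delta\rceil$, Lemma 7(c) yields
$$
\|\mathbf 1_BT^{k_0}\|^2\le\int_Bq_{2k_0}(x,x)\,d\mathrm Q_\beta\le e^{-c\Delta}.
$$
By the spectral theorem and Hölder's inequality, $\|T^j\mathbf 1_B\|\le\|T^{k_0}\mathbf 1_B\|^{\min(1,j/k_0)}$. So $\|\mathbf 1_BT^j\|\le e^{-c\Delta}$ whenever $j\delta\ge t_0/5$.

Put $\mathcal E=\mathcal G_0-\mathcal G_\sigma$. By (8),
$$
\|\mathcal Eu\|^2\le\int_B(u/\mu)^2\mu\,d\mathrm P,\qquad|\mathcal G_\sigma^ju/\mu|\le T^j|u/\mu|,
$$
and the second bound also holds for $\mathcal G_0$. Hence $\|\mathcal E\mathcal G_\sigma^j\|$ and $\|\mathcal E\mathcal G_0^j\|$ are at most $\|\mathbf 1_BT^j\|$. In each term of
$$
\mathcal G_0^k-\mathcal G_\sigma^k=\sum_{r<k}\mathcal G_0^r\,\mathcal E\,\mathcal G_\sigma^{k-1-r},
$$
one exponent is at least $(k-1)/2$. Also $\eta_n\le e^{-c\Delta}$ in Lemma 8. There is therefore $c_1\in(0,1]$ such that, with high probability,
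$$
\begin{aligned}
\|\widehat{\mathcal G}^k-\mathcal G_\sigma^k\|&\le e^{-c_1\Delta}&&\text{for }k\delta\le t_1,\\
\|\widehat{\mathcal G}^k-\mathcal G_0^k\|&\le e^{-c_1\Delta}&&\text{for }t_0/2\le k\delta\le t_1.
\end{aligned}\tag{16}
$$
With $k_*=\lceil1/\delta\rceil$, Weyl's inequality gives $\widehat\lambda_l^{k_*}\to e^{-\Lambda_l}$. This is the assertion on the eigenvalues.

**Step 2: a typical point keeps some mass.** We claim that for every $\eta>0$ there is $C_1$ such that, for large $n$,
$$
\mathbb P\bigl(\|\widehat{\mathcal G}^{k_*}\phi(X_1)\|\ge e^{-C_1\Delta}\bigr)\ge1-\eta .\tag{17}
$$
The function $\mu=\int\phi\,d\mathrm P$ belongs to $\mathcal H$, with $\|\mu\|^2=Z\le1$ and $\mathcal G_0\mu=\mu$. Define
$$
\widetilde{\mathcal G}=\frac1{n-1}\sum_{j=2}^n\frac{\phi(X_j)\otimes\phi(X_j)}{\mu(X_j)\vee\sigma_0},\qquad u=\widetilde{\mathcal G}^{k_*}\mu .
$$
The function $u$ is independent of $X_1$. Lemma 8 and Step 1 apply with floor $\sigma_0$. With high probability they give $\|u-\mu\|\le e^{-c\Delta}\sqrt Z$, and
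$$
u=\sum_jw_j\phi(X_j),\qquad w_j\ge0,\qquad\sum_jw_j\le2/\sigma_0 .
$$
Fix $X_2,\dots,X_n$ with these properties. By (8), $\|u/\mu-1\|_2\le e^{-c\Delta}$. By (6), the set $B'=\{u<\mu/2\}$ therefore has $\mathrm Q_\beta^0$-measure at most $e^{-c\Delta}$.

Let $b>1$ be a large constant. Let $\Theta$ be the linear map that multiplies coordinate $j$ by $(1+a_j)^{-1/2}$ if $b_j\le b$, and leaves the other coordinates unchanged. The image of $\gamma$ under $\Theta$ differs from $\mathrm Q_\beta^0$ in at most $\Delta/\log b$ coordinates, and each contributes at most $1/2$ to the relative entropy. The entropy inequality gives
$$
\gamma\{x:\Theta x\in B'\}\le\frac{\Delta/(2\log b)+\log2}{c\Delta}.
$$
Since $\mathrm P\ll\gamma$, we can fix $b$ so that, with $\mathrm P$-probability at least $1-\eta/2$, both $y=\Theta x\notin B'$ and $S(x)\le\Delta$. For such $x$ we have $S(y)\le\Delta$, and hence
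$$
u(y)\ge e^{-2\Delta},\qquad\|x-y\|^2\le2b\delta S(x)\le2b\delta\Delta .
$$
Now $K(x,X_j)\ge e^{-\|x-y\|^2/\delta}K(y,X_j)^2$. By Cauchy–Schwarz,
$$
u(x)\ge e^{-2b\Delta}\,\frac{u(y)^2}{\sum_jw_j}\ge2e^{-C_1\Delta},\qquad C_1=2b+7 .
$$
Finally, all the kernels are positive, and $D_j\le(1+\eta_n)(\mu(X_j)\vee\sigma_0)$ with high probability. So
$$
\|\widehat{\mathcal G}^{k_*}\phi(X_1)\|\ge\langle\phi(X_1),\widehat{\mathcal G}^{k_*}\mu\rangle\ge\Bigl(\frac{1-1/n}{1+\eta_n}\Bigr)^{k_*}u(X_1)\ge\frac{u(X_1)}2 .
$$
This proves (17).

**Step 3: the mass stays close.** We use exponential weights, as in the method of Davies [5]. Let $\mathsf S:\mathbb R^n\to\mathcal H$ send the $j$-th basis vector to $\phi(X_j)/\sqrt{nD_j}$. Then $M=\mathsf S^*\mathsf S$, $\widehat{\mathcal G}=\mathsf S\mathsf S^*$ and $\|\mathsf S\|\le1$. For $\ell\ge1$,
$$
\widehat{\mathcal G}^\ell\phi(x)=\mathsf Sv,\qquad v=M^{\ell-1}\mathsf S^*\phi(x),
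$$
and $v$ has nonnegative entries.

For $\theta\in\mathcal X$, let $\mathsf U$ be the unitary operator $\phi(y)\mapsto\phi(y+\delta\theta)$, and let $\mathsf E=\operatorname{diag}(e^{\langle\theta,X_j-x\rangle})$. The identity
$$
e^{\langle\theta,y-y'\rangle}K(y,y')=e^{\delta\|\theta\|^2/2}K(y,y'+\delta\theta)
$$
shows that $\mathsf EM\mathsf E^{-1}=e^{\delta\|\theta\|^2/2}\mathsf S^*\mathsf U\mathsf S$ and $\mathsf E\mathsf S^*\phi(x)=e^{\delta\|\theta\|^2/2}\mathsf S^*\mathsf U\phi(x)$. Hence $\|\mathsf Ev\|^2\le e^{\ell\delta\|\theta\|^2}$. Averaging over $\theta\sim N(0,A/(4\ell\delta))$ gives
$$
\sum_jv_j^2\exp\Bigl(\frac{|X_j-x|_A^2}{2\ell\delta}\Bigr)\le\prod_j(1-a_j/2)^{-1/2}\le e^{\Delta/2}.\tag{18}
$$

**Step 4: overlap with the top eigenvector.** Let $x=X_1$, and work on the events in (16) and (17). Put $R=4C_1+5$. Fix an integer $N\ge8C_1/c_1$ and any $\tau>0$ with $60R\tau\le c_1/8$. Consider the times
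$$
\ell_r=\bigl\lceil\tau^{N+1-r}/(\delta\Delta)\bigr\rceil,\qquad0\le r\le N .
$$
They tend to infinity and are $o(k_*)$. The norms $\|\widehat{\mathcal G}^{\ell_r}\phi(x)\|$ decrease with $r$ and lie in $[e^{-C_1\Delta},1]$. For some $r<N$, the quantities $\ell=\ell_r$, $k=\ell_{r+1}-\ell_r$ and $g=\widehat{\mathcal G}^\ell\phi(x)$ therefore satisfy
$$
\|\widehat{\mathcal G}^kg\|\ge e^{-c_1\Delta/8}\|g\|,\qquad\ell/k\le2\tau,\qquad\ell\delta\Delta\le\tau .\tag{19}
$$

Call $X_j$ *near* if $|X_j-x|_A^2\le R\ell\delta\Delta$. Split $g=\mathsf Sv=g'+g''$ according to the near and the remaining entries of $v$. By (17) and (18),
$$
\|g''\|\le e^{(1-R)\Delta/4}\le e^{-\Delta}\|g\| .
$$
Write $g'=\sum_{\rm near}\omega_j\phi(X_j)$ with $\omega_j\ge0$. Its overlap with the top eigenvector $\mu/\sqrt Z$ of $\mathcal G_0$ is
$$
\Omega=\sum_{\rm near}\omega_j\mu(X_j)/\sqrt Z .
$$

There are $N$ possible values of $k$, and each satisfies $1/(k\delta)=O(\Delta)$. As $\log\det(I+u\Sigma)=o(u)$ when $u\to\infty$, we get $\Delta_k=o(\Delta)$. By (4), the $\gamma$-mean of $\Gamma_k$ is at most $\Delta_k$, so $\Gamma_k(X_1)/\Delta\to0$ for each of these values.

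For a near point $y$, (4) and (19) give $\Gamma_k(y)\le2\Gamma_k(x)+4R\tau\Delta$. Outside an event of vanishing probability, Lemma 7(a) thus gives
$$
\|q_k(y,\cdot)\|_2\le e^{60R\tau\Delta}\le e^{c_1\Delta/8}\quad\text{for all near } y .
$$
By positivity of the kernel and (3),
$$
\|\mathcal G_\sigma^kg'\|^2\le\langle g',\mathcal G_0^{2k}g'\rangle=\sum_{\rm near}\omega_j\omega_l\frac{\mu(X_j)\mu(X_l)}Zq_{2k+1}(X_j,X_l)\le\Omega^2e^{c_1\Delta/4}.
$$
With (16) and (19), we obtain $e^{-c_1\Delta/8}\|g\|\le\Omega e^{c_1\Delta/8}+2e^{-c_1\Delta}\|g\|$. Therefore
$$
0<\|g\|\le2e^{c_1\Delta/4}\,\Omega .\tag{20}
$$

**Step 5: conclusion of (i).** Apply Step 4 to $X_1$ and to $X_2$. With probability at least $1-2\eta-o(1)$, this gives $\ell^{(i)},g_i,g_i',\Omega_i$ for $i=1,2$. For $i,j\in\{1,2\}$ and $t_0\le m\delta\le t_1$, put $m'=m-\ell^{(i)}-\ell^{(j)}$. By (16) and (20),
$$
\frac{\langle\phi(X_i),\widehat{\mathcal G}^{m-1}\phi(X_j)\rangle}{\Omega_i\Omega_j}=\frac{\langle g_i',\mathcal G_0^{m'-1}g_j'\rangle}{\Omega_i\Omega_j}+O(e^{-c_1\Delta/2}).
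$$
By (3), the fraction on the right is a convex combination of values $q_{m'}(y,y')$ with $|y-X_i|_A^2\le R\tau$ and $|y'-X_j|_A^2\le R\tau$. Also $(m-m')\delta\to0$. Lemma 7 and Theorem 1 show that this fraction differs from $\rho_{m\delta}(X_i,X_j)$ by at most
$$
C(X_1,X_2)\,(R\tau)^{1/12}+o(1),
$$
uniformly in $m$. The factors $\Omega_i$ and $D_i$ cancel in $H^{(m)}_{12}$. Since $R$ does not depend on $\tau$, letting $n\to\infty$, then $\tau\to0$, then $\eta\to0$ proves (i).

**Proof of (ii).** Now $\sigma\ge e^{-(1-\varepsilon)\Phi}$. By (5), the function $w=\min(1,\mu/\sigma)$ is at most $e^{-\varepsilon\Delta/8}$ outside the symmetric convex set
$$
E=\{S\le\Phi-\Delta/2-\varepsilon\Delta/4\}.
$$
Under $T_0^k(0,\cdot)$, the variable $S$ has variance at most $\Delta$ and mean at least $\Phi-\Delta/2-\frac12\sum_ja_j^{2k}$. Since $\Delta=\sum_j\sum_{r\ge1}a_j^r/r$, we have $\sum_ja_j^{2k}\le\Delta/\log(2k)$. For a large fixed $k$, Chebyshev's inequality gives $T_0^k(0,E)\to0$.

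Anderson's inequality and (9) then give
$$
\sup_xT^k(x,E)\le C\,T_0^k(0,E)^{1/2}\to0 .
$$
By (8), $\|\mathcal G_\sigma\|$ is the norm of the self-adjoint operator $f\mapsto T(wf)$ on $L^2(w\mu\mathrm P)$. Its $k$-th power has a nonnegative kernel with row integrals at most $T^kw$. The Schur test gives $\|\mathcal G_\sigma\|^k\le\sup T^kw\to0$, and Lemma 8 concludes the proof. ∎

### 5.5 Proof of Corollary 5

Let $F=\mathbb E\widehat F$ and $h=n^{-\alpha'}$. By (6) at scale $2\beta$,
$$
F(\beta)\asymp\prod_j(1+4b_j)^{-1/2}.
$$
Hence $F(2\beta)/F(\beta)\to0$. Since $1+4b_j=(1+b_j)(1+3a_j)\ge(1+b_j)e^{a_j}$, we also have $F\le Ce^{-\Psi}\le Ce^{-\Phi}$.

Let $\beta_n$ be the largest power of two with $F(\beta_n)\ge h$. Then $\beta_n\to\infty$, $F(\beta_n/2)/h\to\infty$ and $F(4\beta_n)/h\to0$. The U-statistic $\widehat F$ has variance at most $2F/n$. By the inequalities of Chebyshev and Markov, the selected scale belongs to $\{\beta_n/2,\beta_n,2\beta_n\}$ with high probability.

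If $F(2\beta_n)<h/\log n$, the last value is selected with probability at most $1/\log n$, and we replace it by $\beta_n$ in this list. Each of the three resulting deterministic sequences satisfies $\Phi\le(\alpha'+o(1))\log n$, so Theorem 4(i) applies to each of them. Its eigenvalue assertion gives $m\delta\to\log(1/\zeta)/\Lambda_p$. Since consistency is uniform for $m\delta$ in compact subsets of $(0,\infty)$, the result follows. ∎
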